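# CoStrat-IQ: The Exact Price of Stratifying Any-order Shapley Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratification makes the error of a Shapley interaction estimate depend only on how much the game varies within strata. However, each of the $\binom nk$ interactions of order $k$ has its own strata, and the guarantee known for SVARM-IQ starts only after a warm-up of up to $2^k(n-k+1)$ evaluations per interaction. We ask how many evaluations it takes to stratify for all interactions at once. For fixed $k\ge2$, the answer is $2k/(k-1)+o(1)$ per interaction. Below this threshold, every algorithm has unbounded error even on games that are constant on the strata. More generally, we assign an explicit price to every allocation of samples to strata. Up to factors $1+o(1)$, uniformly in the order, this budget gives every interaction the accuracy of its own dedicated stratified sampler. No unbiased or non-adaptive algorithm can pay less.

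## 1 INTRODUCTION

Interaction indices extend feature attributions to groups of features (Grabisch and Roubens, 1999; Sundararajan et al., 2020; Tsai et al., 2023). Their exact computation needs all $2^n$ coalition values, so they are approximated by sampling.

SVARM-IQ (Kolpaczki et al., 2024b) partitions the coalitions by their size and by their intersection with the interaction set $K$, and estimates the mean of each stratum. Its variance bound involves only the variances within the strata. In particular, the estimate is exact if the strata are homogeneous, however much their means differ.

This guarantee requires a sample in every stratum of every $K$. The analysis of SVARM-IQ secures it by a warm-up that spends one evaluation per stratum. For $n=14$ and $k=3$, a setting in which the method is used, the guarantee therefore needs a budget above 95% of $2^n$. Yet every coalition belongs to $\binom nk$ strata. This raises our question: *how many evaluations does it take to stratify for all interactions at the same time?*

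**Contribution.** We answer this question with asymptotically exact constants.

1. *CoStrat-IQ* (Section 3): A simple sampler in which every estimate has exactly the law of a dedicated stratified estimate, while evaluations are shared. A refinement uses combinatorial packings.
2. *Exact Price* (Section 4): For every order $k\ge2$ and every allocation of samples to strata, we determine the necessary and sufficient budget of unbiased algorithms up to a factor $1+o(1)$. The lower bound extends to all non-adaptive algorithms and, up to a factor $e$, to all algorithms.
3. *Consequences* (Sections 4 and 5): For fixed $k$, guarantees in terms of stratum variances become possible at $\frac{2k}{k-1}\binom nk$ evaluations, and this threshold binds all algorithms. The constant in the variance bound of SVARM-IQ, of order $n^{k+1}$ for $k\ge3$, is replaced by the optimal $\frac2{k-1}\binom nk$.

**Related work.** Stratification for the Shapley value goes back to Maleki et al. (2013). Kolpaczki et al. (2024a) combined it with maximum sample reuse (Wang and Jia, 2023), and their warm-up for $k=1$ already shares coalitions by cutting permutations into blocks. Later analyses for individual players (Li and Yu, 2024; Li et al., 2026; Liu et al., 2026) contain terms that depend on the magnitude of the game.

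For interactions, there are sampling, regression and proxy methods (Fumagalli et al., 2023, 2024; Thies et al., 2026a), as well as methods for a few selected sets (Thies et al., 2026b). For unstratified sample reuse with uniform sizes and $k\ge2$, Thies et al. (2026a) bound the variance by $O(\|\nu\|_\infty^2n^{k-1}/B)$. Uribarri and Matakos (2026) study the cost of exactness on games of bounded interaction order, whereas games with homogeneous strata can have any order. To our knowledge, Kolpaczki et al. (2024b) give the best published guarantee for all interactions in terms of stratum variances alone.

Our techniques have several sources. Coordinating samples through shared random ranks is a classical device in survey sampling (Brewer et al., 1972; Ohlsson, 1995). The sum of maximal inclusion probabilities, which is our price, appears in multi-objective sampling (Cohen, 2015). Poisson sampling attains this sum in expectation, but leaves strata empty. To fill all strata at the same cost, we use the packings of Rödl (1985) and the harmonic analysis of Delsarte (1973). Two of our lower bounds adapt ideas of Godambe and Joshi (1965) and Aggarwal (1959).

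## 2 INTERACTION INDICES AND THEIR STRATA

A game consists of players $\mathcal N=\{1,\dots,n\}$ and a value function $\nu:2^{\mathcal N}\to\mathbb R$. We write $\mathcal N_s$ for the coalitions of size $s$.

**Definition 2.1** (Cardinal Interaction Index; Fujimoto et al., 2006). Given weights $\lambda_{k,\ell}$, the cardinal interaction index (CII) of $K\in\mathcal N_k$ is

$$I_K=\sum_{S\subseteq\mathcal N\setminus K}\lambda_{k,|S|}\sum_{W\subseteq K}(-1)^{k-|W|}\nu(S\cup W).$$

**Definition 2.2** (Strata; Kolpaczki et al., 2024b). For $W\subseteq K$ and $0\le\ell\le n-k$, let

$$\mathcal A_{K,\ell}^W=\{A\subseteq\mathcal N: A\cap K=W,\ |A\setminus K|=\ell\}.$$

This stratum has $N_\ell=\binom{n-k}{\ell}$ members. We call $(\ell,|W|)$ its *type* and $\ell+|W|$ its *level*. The mean, variance and range of $\nu$ on it are $I_{K,\ell}^W$, $\sigma^2_{K,\ell,W}$ and $r_{K,\ell,W}$.

The strata of one set $K$ partition the coalitions. With $a_\ell=N_\ell\lambda_{k,\ell}$,

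$$I_K=\sum_{\ell=0}^{n-k}\sum_{W\subseteq K}(-1)^{k-|W|}a_\ell\,I_{K,\ell}^W.\tag{1}$$

The Shapley interaction index (SII) has $a_\ell=1/(n-k+1)$. We call a game *homogeneous for $K$* if all stratum variances of $K$ vanish.

**The Guarantee of SVARM-IQ.** SVARM-IQ enumerates the smallest and largest levels, and its warm-up draws one coalition for each remaining stratum. With $\tilde B$ evaluations left, Theorem 4.2 of Kolpaczki et al. (2024b) gives

$$\mathbb V[\hat I_K]\le\frac{\gamma_k}{\tilde B}\sum_{\ell,W}a_\ell^2\sigma^2_{K,\ell,W}.\tag{2}$$

The sum runs over the sampled strata. The constant is $\gamma_2=2(n-1)^2$ for pairs and $\gamma_k=n^{k-1}(n-k+1)^2$ for $k\ge3$.

## 3 COSTRAT-IQ: A COORDINATED APPROACH

We state the problem in Section 3.1, introduce the price of an allocation in Section 3.2, and describe the algorithm in Section 3.3. Throughout, $k\ge2$, $n\ge2k+2$ and $M=\binom nk$. For smaller $n$, every coalition forms a stratum on its own and nothing can be saved.

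### 3.1 Approximation Problem

An *allocation* $m$ assigns an integer quota $1\le m_{\ell,w}\le N_\ell$ to each type. The *dedicated sampler* for $K$ draws $m_{\ell,|W|}$ coalitions without replacement from each stratum of $K$, independently across strata, and inserts the sample means into (1). It is unbiased with variance

$$V_K(m)=\sum_{\ell,W}a_\ell^2\cdot\frac{N_\ell-m_{\ell,|W|}}{N_\ell-1}\cdot\frac{\sigma^2_{K,\ell,W}}{m_{\ell,|W|}},\tag{3}$$

where terms with $N_\ell=1$ are zero.

We seek the smallest budget $B$ with which one algorithm attains mean squared error (MSE) $V_K(m)$ for all $K\in\mathcal N_k$ and all games. The algorithm need not use strata. It is *unbiased* if $\mathbb E[\hat I_K]=I_K$ for all games and all $K$. It is *non-adaptive* if its choice of coalitions does not depend on $\nu$.

### 3.2 The Price of an Allocation

Let $f_s$ be the largest sampling fraction that $m$ requests on level $s$. The *price* $L(m)$ applies this fraction to the whole level:

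$$f_s=\max_{\ell+w=s}\frac{m_{\ell,w}}{N_\ell},\qquad b_s=f_s\binom ns,\qquad L(m)=\sum_{s=0}^n b_s.$$

On the *border* levels, $s\le k$ and $s\ge n-k$, every coalition is a singleton stratum, so $f_s=1$. For an *inner* level $k<s<n-k$, we put

$$\bar s=\min\{s,n-s\},\qquad q_s=\binom{\bar s}{k},\qquad d_s=\frac M{q_s}.$$

For $s\le n/2$, the smallest strata are those with $W=K$. There are $M$ of them and a coalition serves $q_s$, so visiting each once costs at least $d_s$. For the allocation $\mathbf 1$ with all quotas equal to one, Lemma A.2 gives

$$L(\mathbf 1)=2\sum_{s=0}^k\binom ns+\sum_{s\text{ inner}}d_s=2\sum_{s=0}^k\binom ns+\Big(\frac2{k-1}-O(1/n)\Big)M.\tag{4}$$

### 3.3 CoStrat-IQ

**Update Mechanism.** The algorithm runs through the coalitions of each size in random order. Every stratum keeps the first coalitions that it meets, until its quota is filled. A coalition that no stratum needs is skipped and costs no evaluation.

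> **Algorithm 1** CoStrat-IQ
>
> **Input:** game $(\mathcal N,\nu)$, order $k$, allocation $m$, weights $\lambda_{k,\ell}$
>
> 1. Set the counters of all strata to zero.
> 2. For $s=0,\dots,n$, repeat until all quotas on level $s$ are filled:
>    - Draw $A\in\mathcal N_s$ uniformly among the coalitions not yet drawn.
>    - Collect the strata that contain $A$ and are below their quota.
>    - If there is one, evaluate $\nu(A)$ and update the mean and counter of each collected stratum.
> 3. **Output:** $\hat I_K$ for all $K\in\mathcal N_k$, by inserting the means into (1).

**Packings.** Algorithm 1 wastes a constant factor on levels close to the border when their quotas are small. There we replace it by a randomly relabeled *packing*, a family of coalitions in which almost every $K$ is contained exactly once.

A packing suits the strata with $W=K$, but it can be too irregular for the others. For example, it may avoid some players altogether. We show that this irregularity is confined to its harmonic components of degree at most $k$. We then cancel these components with a small independent sample carrying signed weights. Appendix B gives the construction.

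**Multiple Orders and Indices.** Neither version uses the weights during sampling, so one run serves all CIIs of order $k$. With quotas $\min\{u,N_\ell\}$, Algorithm 1 also serves all lower orders at no extra cost. Indeed, a stratum of lower order is a union of strata of order $k$, so its first $u$ members have been evaluated.

## 4 THEORETICAL RESULTS

We first analyze Algorithm 1 and then give matching upper and lower bounds. All proofs are in the Appendix.

**Notation and assumptions.** Asymptotic statements refer to $n\to\infty$. We write $F(t)=(1+\ln(t+1))/t$. The lower bounds assume $\lambda_{k,\ell}\ne0$ for all $\ell$. This holds for the SII, the Banzhaf index, and the top-order Shapley-Taylor and Faithful Shapley indices. No assumption is made on the game.

**Unbiasedness, Variance, and Concentration.** In Algorithm 1, sharing evaluations has no effect on the law of any single estimate.

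**Theorem 4.1.** *For every $K\in\mathcal N_k$, the estimate of Algorithm 1 has the same law as that of the dedicated sampler. It is unbiased, has variance $V_K(m)$, and satisfies*

$$\mathbb P(|\hat I_K-I_K|\ge\varepsilon)\le2\exp\Big(-\frac{2\varepsilon^2}{\sum_{\ell,W}a_\ell^2r_{K,\ell,W}^2/m_{\ell,|W|}}\Big).$$

**Budget.** The next bound holds for all $n$, $k$ and $m$.

**Theorem 4.2.** *The number $C$ of evaluations of Algorithm 1 satisfies*

$$L(m)\le C\qquad\text{and}\qquad\mathbb E[C]\le\Big(\sqrt{L(m)}+\sqrt{60F(k)M}\Big)^2.$$

*If all quotas on an inner level $s$ equal one, that level costs at most $(1+\ln M)d_s$ evaluations in expectation.*

Since $L(m)\ge2M$, the expected cost is always within an absolute constant factor of the price. The factor tends to one if $k\to\infty$ or $L(m)/M\to\infty$. It does not tend to one for fixed $k$ and $m=\mathbf 1$ (Remark A.4). Packings remove this loss, which gives our main result.

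**Theorem 4.3.** *For every $\varepsilon>0$ there is an $n_0$ such that the following holds for all $n\ge n_0$, all orders $k$ and all allocations $m$. There is an unbiased, non-adaptive algorithm that never uses more than $(1+\varepsilon)L(m)$ evaluations and satisfies*

$$\mathbb E[(\hat I_K-I_K)^2]\le(1+\varepsilon)V_K(m)$$

*for all games, all $K\in\mathcal N_k$ and all weights.*

**Lower Bounds.** Abandoning stratified sampling does not lower the price.

**Theorem 4.4.** *Consider a randomized, possibly adaptive algorithm that uses at most $B$ evaluations in expectation on every game.*

*(a) If $B<L(\mathbf 1)$, then for some $K$ the MSE of $\hat I_K$ is unbounded over the games that are homogeneous for $K$.*

*(b) Suppose that the MSE is at most $\kappa V_K(m)$ for all games and all $K$, where $\kappa\ge1$. If the algorithm is unbiased or non-adaptive, then $B\ge L(m)/\kappa$.*

*(c) Under the MSE bound of (b), every algorithm satisfies $B\ge L(m)/(e\kappa)$.*

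**The Shortest Warm-up.** Let $B^*(n,k)$ be the least number of coalitions that meet every stratum.

**Corollary 4.5.** *$B^*(n,k)$ is the least fixed budget at which some algorithm has, for every $K$, bounded MSE on the games homogeneous for $K$. Uniformly in $k$,*

$$B^*(n,k)=(1+o(1))\Big(2\sum_{s=0}^k\binom ns+\frac2{k-1}\binom nk\Big).$$

*For fixed $k$, this is $\big(\frac{2k}{k-1}+o(1)\big)\binom nk$.*

Thus pairs need four evaluations per interaction and triples need three. The cost per interaction decreases with the order, although the number of strata per interaction roughly doubles.

**The Best Constant.** We can now determine the optimal form of (2).

**Corollary 4.6.** *Fix $k$, let $\gamma_k^*=\frac2{k-1}\binom nk$, and let $B/M\to\infty$. An unbiased, non-adaptive algorithm with budget $B$ attains*

$$\mathbb E[(\hat I_K-I_K)^2]\le(1+o(1))\frac{\gamma_k^*}{B}\sum_{\ell,W}a_\ell^2\sigma^2_{K,\ell,W},$$

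*where the sum runs over the inner levels. If also $B=o(n^{k+1})$, no unbiased or non-adaptive algorithm attains this with $(1-\varepsilon)\gamma_k^*$ in place of $\gamma_k^*$ for a fixed $\varepsilon>0$, even if the sum runs over all levels.*

The constant in (2) exceeds $\gamma_k^*$ asymptotically by a factor of $2$ for pairs and by $(k-1)\,k!\,n/2$ for $k\ge3$.

For the SII, quotas in the spirit of Neyman (1934) show how abruptly the error changes at the threshold.

**Corollary 4.7.** *Fix $k$ and $c>\frac{2k}{k-1}$, and let $\sigma_K^2$ be the largest stratum variance of $K$. For large $n$ and every $B\ge c\binom nk$, an unbiased algorithm with budget $B$ estimates the SII of every $K$ with MSE*

$$O\Big(\frac{\sigma_K^2\log^2n}{B}\Big)\ \text{ for }k=2,\qquad O\Big(\frac{\sigma_K^2\,n^{k-2}}{B}\Big)\ \text{ for }k\ge3.$$

For $k\ge3$, the worst-case MSE over games with $\sigma_K\le1$ therefore drops from infinity to $O(n^{-2})$ as the budget per interaction passes $2k/(k-1)$. In comparison, (2) gives $O(\sigma_K^2n/\tilde B)$ for pairs and $O(\sigma_K^2n^k/\tilde B)$ for $k\ge3$, after a warm-up of order $n^{k+1}$.

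## 5 NUMERICAL COMPARISON

Table 1 evaluates the bounds for $k=3$. The first two rows use player numbers from the experiments of Kolpaczki et al. (2024b). For SVARM-IQ we report $\sum_s\min\{\binom ns,2^kM\}$, the cost of enumeration and warm-up under the most favorable choice of enumerated levels. For Algorithm 1 we use the last statement of Theorem 4.2. All entries are computed from formulas; we did not run experiments.

**Table 1:** Evaluations until every stratum of order three holds a sample.

| $n$ | SVARM-IQ warm-up | Algorithm 1, expected, at most | Any algorithm, at least |
|---|---|---|---|
| 14 | 15,682 | 3,021 | 1,242 |
| 16 | 36,170 | 4,985 | 1,884 |
| 100 | 120,638,302 | 2,430,000 | 494,798 |

## 6 CONCLUSION

We determined what it costs to stratify for all interactions at once. For every allocation, the cost is asymptotically the sum over coalitions of the largest probability with which a dedicated sampler would request them. This yields a sharp budget threshold for guarantees in terms of stratum variances and the optimal constant in the variance bound.

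**Limitations and Future Work.** Theorem 4.3 inherits its $n_0$ from Rödl's theorem, so Algorithm 1 is the version meant for small games. We count evaluations only, and skipped coalitions still take time. For algorithms that are both adaptive and biased, the threshold is exact, but the price of larger allocations is determined only up to a factor $e$. Quotas that vary with $K$ remain open.

---

**Organization of the Appendix.** Appendix A counts strata and analyzes Algorithm 1. Appendix B constructs the packing sampler and proves Theorem 4.3. Appendix C proves the lower bounds, and Appendix D the corollaries. Taking complements maps the strata of $K$ on level $s$ to those on level $n-s$, so we treat only $s\le n/2$ when we analyze a single level.

## A ANALYSIS OF COSTRAT-IQ

### A.1 Counting Strata

**Lemma A.1.** *Let $\mathcal Q$ be a random family of coalitions with $\mathbb E|\mathcal Q\cap\mathcal A|\ge fN_\ell$ for every stratum $\mathcal A$ of type $(\ell,w)$. Then $\mathbb E|\mathcal Q\cap\mathcal N_s|\ge f\binom ns$ for $s=\ell+w$.*

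*Proof.* Every coalition of size $s$ lies in the same number $c>0$ of strata of this type. Summing the assumption over these strata gives $c\,\mathbb E|\mathcal Q\cap\mathcal N_s|\ge fc\binom ns$. ∎

For $k<s\le n/2$, put $j=s-k$. Call a stratum of level $s$ *thin* if $W=K$, or if $s=n/2$ and $W=\emptyset$.

**Lemma A.2.** *(i) Thin strata have $N_j$ members, and $\binom ns/N_j=d_s$. A coalition of size $s$ lies in at most $2q_s$ of them. Every other stratum of level $s$ has at least $N_{j+1}=N_j\frac{n-s}{j+1}\ge N_j$ members.*

*(ii) Uniformly in $k$, we have $\frac2{k-1}-O(1/n)\le\sum_{s\text{ inner}}1/q_s\le\frac2{k-1}$.*

*(iii) For every integer $t\ge k$, the sum of $d_s\ln q_s$ over the inner levels with $\bar s>t$ is at most $10F(t)M$.*

*Proof.* (i) A thin stratum has $\ell=j$, or $\ell=n/2=n-k-j$. The identity is $\binom ns\binom sk=M\binom{n-k}{s-k}$. A coalition contains $q_s$ sets $K$, and for $s=n/2$ it is also disjoint from $q_s$ sets $K$. All other strata have $j+1\le\ell\le n-k-(j+1)$, so unimodality of the binomial coefficients applies.

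(ii) We have $\binom sk^{-1}=\frac k{k-1}\big[\binom{s-1}{k-1}^{-1}-\binom s{k-1}^{-1}\big]$. Hence

$$\sum_{s=k+1}^t\binom sk^{-1}=\frac1{k-1}-\frac k{k-1}\binom t{k-1}^{-1}.$$

Each value of $\bar s$ occurs at most twice, which gives the upper bound. For the lower bound, take $t=\lceil n/2\rceil-1\ge k$ and use $\binom t{k-1}\ge t$.

(iii) For $s\ge k+2$ we have $\binom sk\ge\binom s2\ge3$, and $(\ln y)/y$ decreases for $y\ge3$. Therefore

$$\frac{\ln\binom sk}{\binom sk}\le\frac{4\ln s}{s(s-1)}\le4\big(F(s-1)-F(s)\big).$$

The last step uses $F(s-1)-F(s)=\frac{1+\ln s}{s(s-1)}-\frac{\ln(1+1/s)}s$. The terms with $s>t$ and $s\ge k+2$ thus sum to at most $4F(t)$. The term $s=k+1$ occurs only if $t=k$, and it is at most $F(k)$. Multiplying by $2M$ proves the claim. ∎

### A.2 Law of the Estimates

We generate the random orders from independent ranks $U_A$, uniform on $[0,1]$. Each stratum selects its members of lowest rank.

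*Proof of Theorem 4.1.* The strata of a fixed $K$ are disjoint. Their selections are therefore independent, and each is a uniform subset of the prescribed size. This is the law of the dedicated sampler.

By Theorem 4 of Hoeffding (1963), the moment generating function of a sum sampled without replacement is at most that of the same sum sampled with replacement. Hoeffding's lemma and Chernoff's bound then give the tail bound. ∎

### A.3 Number of Evaluations

**Lemma A.3.** *Consider at most $R$ strata containing a coalition $A$. Suppose that each has at least $N$ members and sampling fraction at most $f$. With $\Lambda=\ln(1+R)$,*

$$\mathbb P(U_A>f\text{ and one of these strata selects }A)\le\sqrt{2f\Lambda/N}+\Lambda/N.$$

*Proof.* Take one of the strata, with $N'$ members and quota $m'\le fN'$. Let $T$ be the $m'$-th smallest rank among its members other than $A$, and let $T=1$ if $m'=N'$. The stratum selects $A$ exactly if $U_A<T$.

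The moments of this order statistic are $\mathbb E[T^p]=\prod_{i=0}^{p-1}\frac{m'+i}{N'+i}$. Replacing each denominator by $N'$ gives $\mathbb E[e^{\theta T}]\le(1-\theta/N')^{-m'}$ for $0<\theta<N$. Since $-\ln(1-y)\le y+\frac{y^2}{2(1-y)}$,

$$\ln\mathbb E[e^{\theta(T-f)}]\le\frac{f\theta^2}{2(N'-\theta)}\le\frac{f\theta^2}{2(N-\theta)}.$$

The rank $U_A$ is independent of all the variables $T$. The probability in question is thus the expected maximum of $0$ and the variables $T-f$. By Jensen's inequality, it is at most

$$\frac\Lambda\theta+\frac{f\theta}{2(N-\theta)}=\frac\Lambda N+\frac\Lambda{Ny}+\frac{fy}2,\qquad y=\frac\theta{N-\theta}.$$

Minimizing over $y>0$ completes the proof. ∎

*Proof of Theorem 4.2.* Every quota is filled, so Lemma A.1, applied to each realization, gives $C\ge L(m)$. A border level costs exactly $b_s$.

Let $k<s\le n/2$ and $e_s=d_s\ln q_s$. We apply Lemma A.3 with $f=f_s$ to two groups of strata containing a fixed $A\in\mathcal N_s$.

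For the thin strata, $\Lambda\le\ln(1+2q_s)\le2\ln q_s$, because $q_s\ge3$. Hence $\binom ns\Lambda/N\le2e_s$.

There are at most $M-1$ other strata, so for them $\Lambda\le\ln M$. The terms $\ln(1+k/i)$ decrease in $i$, which gives

$$\ln M=\sum_{i=1}^{n-k}\ln\Big(1+\frac ki\Big)\le\frac{n-k}j\sum_{i=1}^j\ln\Big(1+\frac ki\Big)=\frac{n-k}j\ln q_s.$$

With $N=N_{j+1}$, we obtain $\binom ns\Lambda/N\le\frac{j+1}j\cdot\frac{n-k}{n-s}\,e_s\le4e_s$.

We add $\mathbb P(U_A\le f_s)=f_s$ and sum over $A$. The cost $C_s$ of the level satisfies

$$\mathbb E[C_s]\le b_s+(2+\sqrt8)\sqrt{b_se_s}+6e_s\le\big(\sqrt{b_s}+\sqrt{6e_s}\big)^2.\tag{5}$$

The Cauchy–Schwarz inequality and Lemma A.2(iii) with $t=k$ give the bound on $\mathbb E[C]$.

If all quotas on the level equal one, each of the $M$ variables $T$ satisfies $\mathbb P(T>y)\le(1-y)^{N_j-1}$. With $y_0=\min\{1,(\ln M)/N_j\}$, the probability that $A$ is evaluated is

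$$\mathbb E[\max T]\le y_0+\frac{M(1-y_0)^{N_j}}{N_j}\le\frac{1+\ln M}{N_j}.$$

Multiplying by $\binom ns$ proves the last statement. ∎

**Remark A.4.** Fix $k$ and let $m=\mathbf 1$. A coalition $A$ of size $k+1$ lies in $k+1$ strata with $W=K$, and these are disjoint apart from $A$. Their variables $(n-k)T$ are independent and converge in law to standard exponentials. Level $k+1$ therefore costs at least $(1+\frac12+\dots+\frac1{k+1}-o(1))\,b_{k+1}$ in expectation. Since $b_{k+1}=M/(k+1)$, Algorithm 1 exceeds the price by a constant factor.

## B THE PACKING SAMPLER

In Sections B.1 and B.2, the integers $k<s$ are fixed and $n\to\infty$. We write $q=q_s$ and $d=d_s$. All $o(1)$ terms are uniform in the game, in $K$ and in the coefficients.

For functions on $\mathcal N_p$, inner products and norms refer to the uniform probability measure, and $\bar h$ is the mean of $h$. For a permutation $\tau$ of the players, $h^\tau$ is the relabeled function. We use two known facts.

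**Fact 1** (Rödl, 1985). There are families $\mathcal P\subseteq\mathcal N_s$ such that every $k$-set lies in at most one member, and the fraction $\delta$ of $k$-sets lying in no member tends to zero. Counting gives $|\mathcal P|=(1-\delta)d$.

**Fact 2** (Delsarte, 1973; see Godsil and Meagher, 2016, Chapter 6). For $2s\le n$, the functions on $\mathcal N_s$ decompose orthogonally into pairwise non-isomorphic, absolutely irreducible representations $H_0,\dots,H_s$ of the symmetric group, with $\dim H_i=\binom ni-\binom n{i-1}$. For $p\le s$, the matrix with entries $\binom{|A\cap A'|}p$ acts on $H_i$ as the scalar $\binom{s-i}{p-i}\binom{n-p-i}{s-p}$, which is zero for $i>p$.

Let $\Pi_i$ be the projection onto $H_i$. For $J\in\mathcal N_p$, let $(D_ph)(J)$ be the average of $h$ over the coalitions containing $J$. Dividing the eigenvalues in Fact 2 by the one for $i=0$ gives

$$\|D_ph\|^2=\sum_{i=0}^p\frac{(p)_i\,(n-s)_i}{(s)_i\,(n-p)_i}\,\|\Pi_ih\|^2,\tag{6}$$

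where $(p)_i$ is the falling factorial. For a uniformly random $\tau$, Schur orthogonality gives

$$\mathbb E\langle x^\tau,h\rangle^2=\sum_i\frac{\|\Pi_ix\|^2\,\|\Pi_ih\|^2}{\dim H_i}.\tag{7}$$

### B.1 A Corrected Packing

Let $x=\frac1d\binom ns1_{\mathcal P}$, so that $\langle x,h\rangle=\frac1d\sum_{A\in\mathcal P}h(A)$. We split $x-1=g+g'$ with

$$g=\sum_{i\le k}\Pi_i(x-1),\qquad g'=\sum_{i>k}\Pi_ix.$$

Draw a uniform permutation $\tau$. Independently, draw $z=1+\lfloor\sqrt\delta\,d\rfloor$ independent uniform coalitions $X_1,\dots,X_z\in\mathcal N_s$. Define

$$G(h)=\frac1z\sum_{i=1}^zg^\tau(X_i)h(X_i),\qquad Q(h)=\frac1d\sum_{A\in\tau\mathcal P}h(A)-G(h).$$

**Lemma B.1.** *For large $n$, we have $\|g\|^2\le2q\delta$. For every $h$,*

$$\mathbb E[Q(h)]=\bar h\qquad\text{and}\qquad\mathbb V[Q(h)]\le(1+o(1))\|h\|^2/d.$$

*Proof.* For $p\ge k$, a $p$-set lies in at most one member of $\mathcal P$. Hence $D_px$ takes only the values $0$ and $\binom np\big/\big(d\binom sp\big)$, and its mean is $1-\delta$.

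For $p=k$, the nonzero value is one, so $\|D_k(x-1)\|^2=\delta$. All coefficients in (6) for $p=k$ are at least $(1-o(1))/q$. This proves the bound on $\|g\|^2$.

For $p>k$, we get $\|D_px\|^2\le\binom np\big/\big(d\binom sp\big)$. The coefficient of $i=p$ in (6) is $(1-o(1))/\binom sp$. Thus

$$\|\Pi_px\|^2\le(1+o(1))\frac{\binom np}{d}=(1+o(1))\frac{\dim H_p}{d}.$$

Now $\mathbb E[Q(h)\mid\tau]=\bar h+\langle(g')^\tau,h\rangle$. The last term has mean zero, because $g'$ has. By (7), its second moment is at most $(1+o(1))\|h\|^2/d$.

Finally, $\mathbb E[g^\tau(A)^2]=\|g\|^2$ for every $A$, so

$$\mathbb E\big[\mathbb V[G(h)\mid\tau]\big]\le\frac{\|g\|^2\|h\|^2}z\le2q\sqrt\delta\,\frac{\|h\|^2}d.\tag{8}$$

The law of total variance completes the proof. ∎

### B.2 Estimating the Strata of One Level

For a given $K$, we abbreviate its strata on level $s$ by $\mathcal A^W$. Their means are $I^W$, their variances $\sigma_W^2$, and their relative sizes $\pi_W=|\mathcal A^W|/\binom ns$. Note that $\pi_K=1/d$.

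We also use Algorithm 1 *restricted* to the strata of level $s$ with $W\ne K$. These have at least $N_{j+1}$ members, and $\binom ns/N_{j+1}=O(d/n)$. By Lemma A.3, a restricted run with sampling fractions at most $f$ has expected cost at most

$$\Big(\sqrt{f\tbinom ns}+O\big(\sqrt{d\ln(n)/n}\big)\Big)^2.\tag{9}$$

> **Algorithm 2** Packing round
>
> 1. Perform a restricted run with all quotas $\lceil\sqrt n\rceil$. Call its means $\tilde I^W$.
> 2. Independently draw $\tau$ and $X_1,\dots,X_z$. Evaluate $\nu$ on $\tau\mathcal P$ and on the $X_i$.
> 3. For each $K$, let $A_K$ be the member of $\tau\mathcal P$ containing $K$. If there is none, draw $A_K$ uniformly from $\mathcal A^K$ and evaluate it. Set $\hat I^K=\nu(A_K)$.
> 4. For each $K$ and $W\ne K$, set $\hat I^W=\tilde I^W+Q(h_W)$, where $h_W=1_{\mathcal A^W}\cdot(\nu-\tilde I^W)/\pi_W$.

From here on, repeated evaluations are counted with multiplicity.

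**Lemma B.2.** *A round always costs at least $d$ evaluations, and $(1+o(1))d$ in expectation. Its estimates are unbiased. For every $K$ and all real coefficients $c_W$,*

$$\mathbb V\Big[\sum_{W\subseteq K}c_W\hat I^W\Big]\le(1+o(1))\sum_{W\subseteq K}\frac{c_W^2\sigma_W^2}{d\,\pi_W}.$$

*Proof.* By (9), Step 1 costs $O(d/\sqrt n)$ in expectation. Steps 2 and 3 cost $(1-\delta)d+z+\delta qd$, which lies between $d$ and $(1+o(1))d$.

By symmetry, $A_K$ is uniform on $\mathcal A^K$, so $\hat I^K$ is unbiased. For $W\ne K$, we have $\bar h_W=I^W-\tilde I^W$, and hence

$$\hat I^W-I^W=Q(h_W)-\bar h_W.$$

Given Step 1, this has mean zero by Lemma B.1.

For the analysis, put $h_K=d\,1_{\mathcal A^K}\cdot(\nu-I^K)$. Then $\bar h_K=0$ and $\|h_K\|^2=d\sigma_K^2$. By the definition of $Q$,

$$\hat I^K-I^K=Q(h_K)+G(h_K)+Z,$$

where $Z=\nu(A_K)-I^K$ if no member of $\tau\mathcal P$ contains $K$, and $Z=0$ otherwise. We have $\mathbb E[Z^2]=\delta\sigma_K^2$. The Cauchy–Schwarz inequality on $\mathcal A^K$ gives

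$$\mathbb E\langle g^\tau,h_K\rangle^2\le\pi_K\|g\|^2\|h_K\|^2\le2q\delta\sigma_K^2.$$

Together with (8), this shows $\mathbb E[(G(h_K)+Z)^2]=o(1)\,\sigma_K^2$.

Let $h=\sum_Wc_Wh_W$. By linearity,

$$\sum_Wc_W(\hat I^W-I^W)=\big(Q(h)-\bar h\big)+c_K\big(G(h_K)+Z\big).\tag{10}$$

The functions $h_W$ have disjoint supports, and $\mathbb V[\tilde I^W]\le\sigma_W^2/\sqrt n$. Therefore

$$\mathbb E\|h\|^2\le(1+n^{-1/2})\sum_Wc_W^2\sigma_W^2/\pi_W.$$

Lemma B.1, applied conditionally on Step 1, bounds the second moment of the first term of (10) by the claimed expression. The second term has second moment $o(1)\,c_K^2\sigma_K^2$, and $c_K^2\sigma_K^2$ is the summand $W=K$ of that expression. The triangle inequality in $L^2$ concludes the proof. ∎

**Lemma B.3.** *Fix $D\ge1$ and suppose that $b_s\le Dd$. The strata of level $s$ have unbiased estimates whose cost is always at least $b_s$ and is $(1+o(1))b_s$ in expectation. For every $K$ and all $c_W$, the variance of $\sum_Wc_W\hat I^W$ is at most $1+o(1)$ times its value under the dedicated sampler. This holds uniformly over such allocations.*

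*Proof.* Let $R=m_{j,k}$ be the quota of the thin strata. Then $Rd\le b_s$, so $R\le D$. Perform $R$ independent rounds.

If $b'=b_s-Rd$ is positive, add an independent restricted run with quotas $\lceil b'\pi_W\rceil$. Its sampling fractions satisfy $f\binom ns\le b'+O(d/n)$. It costs at least $b'$ by Lemma A.1, and $b'+o(d)$ in expectation by (9). This proves the claims on the cost.

For $W=K$, average the rounds. For $W\ne K$, give weight $d/b_s$ to each round and weight $b'/b_s$ to the restricted run. Independence and Lemma B.2 yield

$$\mathbb V\Big[\sum_Wc_W\hat I^W\Big]\le(1+o(1))\Big(\frac{c_K^2\sigma_K^2}R+\sum_{W\ne K}\frac{c_W^2\sigma_W^2}{b_s\pi_W}\Big).$$

By the definition of $f_s$, the number $b_s\pi_W$ is at least the quota of $\mathcal A^W$. The factors $(N_\ell-m_{\ell,w})/(N_\ell-1)$ in (3) are at least $1-f_s$. Since $f_s\le D/N_j=o(1)$, the claim follows. ∎

### B.3 Proof of Theorem 4.3

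Let $0<\eta<1$, to be chosen below, and pick an integer $t\ge2$ with $10F(t)\le\eta$. Write $L=L(m)$.

Call an inner level *critical* if $\bar s\le t$ and $b_s\le(t/\eta)d_s$. We use Lemma B.3 on the critical levels and Algorithm 1 on all others, independently across levels.

*Variance.* Critical levels involve only finitely many pairs $k<\bar s\le t$. Hence there is an $n_0(\eta)$ beyond which all terms $o(1)$ in Lemma B.3 are at most $\eta$. Variances add over levels, so the MSE is at most $(1+\eta)V_K(m)$.

*Expected cost.* Consider the inner levels that are not critical. Those with $\bar s>t$ have

$$\sum e_s\le10F(\max\{t,k\})M\le\eta L$$

by Lemma A.2(iii). Those with $\bar s\le t$ have $e_s\le td_s\le\eta b_s$. In total, $\sum e_s\le2\eta L$. By (5) and Lemma B.3, the total cost $C$ satisfies $C\ge L$ and

$$\mathbb E[C-L]\le\big(2\sqrt{12\eta}+12\eta+\eta\big)L\le20\sqrt\eta\,L.$$

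*Fixed budget.* All coalitions are chosen before anything is evaluated. We redraw the entire choice until $C\le(1+\varepsilon)L$. By Markov's inequality for $C-L\ge0$, a draw is accepted with probability at least $1-20\sqrt\eta/\varepsilon$. After this conditioning, the MSE is at most

$$\frac{1+\eta}{1-20\sqrt\eta/\varepsilon}\,V_K(m),$$

which is at most $(1+\varepsilon)V_K(m)$ for sufficiently small $\eta=\eta(\varepsilon)$.

*Unbiasedness.* The estimate of a stratum $\mathcal A$ of $K$ has the form $\sum_{A\in\mathcal A}\alpha_A\nu(A)$. Its random coefficients do not depend on $\nu$ and sum to one, because every estimate above is exact for a game that is constant on $\mathcal A$.

The law of the random choices and the acceptance event are invariant under relabeling the players. The permutations that fix $K$ pointwise act transitively on $\mathcal A$. After conditioning, all $\alpha_A$ therefore have the same expectation, which must be $1/|\mathcal A|$. ∎

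## C LOWER BOUNDS

*Proof of Theorem 4.4.* Let $\mathcal Q$ be the random family evaluated on the zero game, so that $\mathbb E|\mathcal Q|\le B$. We run the algorithm with the same random seed on all games. If a game vanishes on $\mathcal Q$, the run and the output are those of the zero game.

For a stratum $\mathcal A=\mathcal A_{K,\ell}^W$, we write $X=|\mathcal Q\cap\mathcal A|$, $N=N_\ell$, $a=a_\ell\ne0$ and $\mu=m_{\ell,|W|}$. All games below vanish outside $\mathcal A$. Their index $I_K$ is thus $\pm a$ times their mean on $\mathcal A$.

**(a)** If $B<L(\mathbf 1)$, Lemma A.1 provides a stratum with $\mathbb E[X]<1$, and hence $\mathbb P(X=0)>0$. The games $y\cdot1_{\mathcal A}$ are homogeneous for $K$ and have $I_K=\pm ay$. On the event $X=0$, the output does not depend on $y$. By Fatou's lemma, the MSE tends to infinity as $y\to\infty$.

In (b) and (c), the MSE vanishes on homogeneous games. Thus the output on the zero game is almost surely zero, and $X\ge1$ almost surely by the argument just given. By Lemma A.1, it suffices to show $\mathbb E[X]\ge\mu/\kappa$ in (b) and $\mathbb E[X]\ge\mu/(e\kappa)$ in (c). This is clear for $N=1$, so let $N\ge2$.

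**(b), unbiased algorithms.** Fix $A\in\mathcal A$ and let $p_A=\mathbb P(A\in\mathcal Q)$. The game $1_{\{A\}}$ has $I_K^2=a^2/N^2$ and $V_K(m)=I_K^2(N/\mu-1)$.

The output is zero unless $A\in\mathcal Q$. Unbiasedness and the Cauchy–Schwarz inequality give $\mathbb E[\hat I_K^2]\ge I_K^2/p_A$. Hence $1/p_A-1\le\kappa(N/\mu-1)$, which implies $p_A\ge\mu/(\kappa N)$. Summing over $A\in\mathcal A$ gives the claim.

**(b), non-adaptive algorithms.** Draw $\Theta$ from a centered normal law with variance $1/\alpha$. Given $\Theta$, draw the values on $\mathcal A$ as independent normals with mean $\Theta$ and variance one. Then $\mathbb E[V_K(m)]=a^2(1/\mu-1/N)$.

The family $\mathcal Q$ is independent of the game. Given $X$ observed values, the posterior variance of the stratum mean is

$$\frac{(N-X)^2}{N^2(X+\alpha)}+\frac{N-X}{N^2}=\frac{(N-X)(N+\alpha)}{N^2(X+\alpha)}\ge\frac1{X+\alpha}-\frac1N.$$

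The average MSE is at least $a^2$ times the expectation of this quantity. Jensen's inequality and $\alpha\to0$ give $1/\mathbb E[X]-1/N\le\kappa(1/\mu-1/N)$. Since $\kappa\ge1$, we obtain $\mathbb E[X]\ge\mu/\kappa$.

**(c)** Let the values on $\mathcal A$ be independent Bernoulli variables with parameter $0<p<1$. Then $\mathbb E[V_K(m)]=a^2p(1-p)(1/\mu-1/N)$.

Given the seed, the game vanishes on $\mathcal Q$ with probability $(1-p)^X$. In that case the output is zero, while the sum of the values on $\mathcal A$ is binomial with parameters $N-X$ and $p$. The average MSE is therefore at least $a^2p(1-p)\,\mathbb E[\varphi(X)]$, where

$$\varphi(y)=(1-p)^{y-1}\,\frac{(N-y)\big((N-y)p+1-p\big)}{N^2}.$$

On $[0,N]$, this is a product of nonnegative, decreasing, convex functions, so it is convex. Put $y=\mathbb E[X]\ge1$, apply Jensen's inequality, and let $p\uparrow1/y$. Since $(1-1/y)^{y-1}\ge1/e$, with value one at $y=1$,

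$$\kappa\Big(\frac1\mu-\frac1N\Big)\ge\frac1e\Big(1-\frac1N\Big)\Big(\frac1y-\frac1N\Big)\ge\frac1{ey}-\frac2{eN}.$$

As $\kappa\ge2/e$, we conclude that $y\ge\mu/(e\kappa)$. ∎

## D PROOFS OF THE COROLLARIES

*Proof of Corollary 4.5.* By (1), the values on a family that meets every stratum determine $I_K$ whenever the game is homogeneous for $K$. An algorithm with a fixed budget below $B^*(n,k)$ misses some stratum with positive probability on the zero game. The argument for Theorem 4.4(a) then shows that its MSE is unbounded. This proves the first statement.

Lemma A.1 gives $B^*(n,k)\ge L(\mathbf 1)$. The algorithm of Theorem 4.3 is exact on homogeneous games, so $B^*(n,k)\le(1+o(1))L(\mathbf 1)$ uniformly in $k$. Equation (4) gives the formula. ∎

*Proof of Corollary 4.6.* For the upper bound, use quota $N_\ell$ on the border levels and $\min\{u,N_\ell\}$ on the inner levels. By Lemma A.2 and (3),

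$$L(m)\le2\sum_{s\le k}\binom ns+u\gamma_k^*,\qquad V_K(m)\le\frac1u\sum_{\text{inner}}a_\ell^2\sigma^2_{K,\ell,W}.$$

Since $B/M\to\infty$, there is an integer $u=(1-o(1))B/((1+\varepsilon)\gamma_k^*)$ with $(1+\varepsilon)L(m)\le B$. Apply Theorem 4.3 and let $\varepsilon$ tend to zero slowly.

For the lower bound, suppose that an unbiased or non-adaptive algorithm attains the constant $(1-\varepsilon)\gamma_k^*$, where we absorb the factor $1+o(1)$ by decreasing $\varepsilon$. Put $u=\lfloor B/((1-\varepsilon)\gamma_k^*)\rfloor$. Then $u\to\infty$ and $u=o(n)$.

Take the quotas $\min\{u,N_\ell\}$ on all levels. Every stratum with more than one member has at least $n-k$ members. The MSE is therefore at most $\kappa V_K(m)$ with $\kappa=\frac{n-k-1}{n-k-u}=1+o(1)$. Theorem 4.4(b) and Lemma A.2(ii) give

$$B\ge(1-o(1))\,u\gamma_k^*=(1-o(1))\frac B{1-\varepsilon},$$

a contradiction for large $n$. ∎

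*Proof of Corollary 4.7.* By (4), there are $\varepsilon,\beta>0$, depending only on $c$ and $k$, such that $L(\mathbf 1)+\beta B\le B/(1+\varepsilon)$ for large $n$. Let

$$Z=\sum_{s\text{ inner}}q_s^{-1/2},\qquad y=\frac{\beta B}{MZ}.$$

Use quota $N_\ell$ on the border levels and $\min\{N_\ell,\lceil y\sqrt{q_s}\rceil\}$ on the inner level $s$. Then $b_s\le(1+y\sqrt{q_s})d_s$ on the inner levels, so $L(m)\le L(\mathbf 1)+\beta B$. Thus Theorem 4.3 applies within the budget $B$.

Each $K$ has $2^k$ strata on an inner level. Therefore

$$V_K(m)\le\frac{2^k\sigma_K^2}{(n-k+1)^2}\cdot\frac Zy=\frac{2^kZ^2M}{\beta\,(n-k+1)^2}\cdot\frac{\sigma_K^2}B.$$

Finally, $Z=O(\log n)$ for $k=2$, and $Z=O(1)$ for $k\ge3$. ∎
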